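# Competition Between Many Wireless Service Providers: Prices, Random Walks and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Zhang showed that competition between two wireless providers can become arbitrarily costly as their mutual interference nears the limit of the weak regime. We ask which large deployments behave in this way, assuming linear demand and linear, reciprocal interference. Under weak interference there is a unique local price equilibrium, and every pure Nash equilibrium equals it. We prove that each provider's price there is, within a factor of 8, the market disutility times an escape index of a random walk on the interference graph. For bipartite graphs this index is the probability of never returning. The ratio of monopoly profit to competitive profit therefore depends on geometry. Let $\varepsilon$ be the network's interference margin, which for two providers is one minus the cross gain. The ratio is at least of order $\varepsilon^{-1/2}$ on graphs of linear growth. It is at least of order $\log(1/\varepsilon)$ on graphs of quadratic growth and on planar graphs of bounded degree. For vertex-transitive networks the local equilibrium is a Nash equilibrium, and these bounds hold whenever the congestion matrix is positive definite. When demand grows in proportion to the number of providers, large grids attain both rates, whereas on large three-dimensional grids the ratio stays bounded. This holds for nearest-neighbour interference and for summable power-law path loss.

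## I. Introduction

When access points (APs) share a band, a price cut by one service provider (SP) is felt far away. The extra traffic degrades the neighbouring APs, which lose users. Their neighbours then suffer less interference and gain users, and so on. Some of this relief returns to the AP that cut its price and makes the cut more attractive. The intensity of competition thus depends on how much of a disturbance comes back to its source.

Price competition with congestion was studied for separate links in [2], [3], and for licensed bands alongside a common unlicensed band in [4]. Zhang and Zhang [1] allowed a matrix of cross-AP gains. They compared monopoly with competition through the ratios of social welfare (PoCS) and of profit (PoCP). For two APs with cross gain $a$, they found that PoCP diverges as $a\to1$, and that PoCS does too if demand also becomes perfectly elastic. In that limit, however, the two APs become identical goods. The example therefore says little about a large network, where no two APs need be close substitutes. For many firms, Farahat and Perakis [5] and Chen, Jiang and Jasin [6] give tight profit guarantees, the latter including a spectral formula for the worst demand intercept. They assume that the matrix of price sensitivities is diagonally dominant, which fails on large grids near the limit (Remark 2). In other network markets, prices have been expressed through sign-alternating walk counts [7], and the lowest eigenvalue is known to govern uniqueness of equilibrium [8]. A dynamic model with randomly walking buyers [9] extracts a competition dimension from the scaling of prices with market size. To our knowledge, the price of competition has not been linked to recurrence or volume growth.

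This paper establishes that link for linear demand and reciprocal interference. For every weak network, we determine each SP's price and flow at the unique local equilibrium up to absolute constants, which do not depend on the size, degrees or gains. This gives the order of both PoCS and PoCP. We then bound these ratios through the growth of the interference graph, with matching bounds for bipartite vertex-transitive networks whose nonzero gains are bounded below. The outcome parallels Pólya's recurrence theorem [10]. As the interference margin vanishes, the competitive share of monopoly profit must vanish in one and two dimensions, but need not in three. For vertex-transitive networks we show that the local equilibrium is a Nash equilibrium, and the results extend beyond weak interference to all positive definite congestion matrices. For other weak networks our results apply to every pure Nash equilibrium, but we do not prove that one exists.

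Section II sets up the model and the random walk. Section III studies the equilibria, and Section IV derives PoCS and PoCP. Section V relates them to the geometry of the deployment. Section VI gives numerical values, and Section VII concludes.

## II. System Model

### A. General Model

We use the linear model of [1], also allowing zero gains and perfectly elastic demand. There are $N\ge2$ APs. AP $i$ charges $p_i\ge0$, carries flow $x_i\ge0$, and has congestion $(G\mathbf x)_i$, where $G=I+A$. The gain matrix $A=(a_{ij})$ is nonnegative with zero diagonal, and interference is *reciprocal*: $A=A^T$. The *interference graph* joins $i$ and $j$ when $a_{ij}>0$.

With total flow $X=\sum_ix_i$, the market disutility is $d=w-sX$, where $w>0$ and $s\ge0$. We write
$$M=G+s\mathbf 1\mathbf 1^T,\quad \rho_i=\sum_ja_{ij},\quad \rho=\max_i\rho_i,\quad \tau=sN,\quad m=1+\rho+\tau .$$
Keeping $\tau$ fixed means that demand grows in proportion to $N$. The $i$th coordinate vector is $\delta_i$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants, which are absolute unless stated otherwise.

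**Definition 1 (Admissible Networks).** A network is *weak* if $\rho<1$. It is *homogeneous* if $G$ is positive definite and the permutations preserving $A$ act transitively on the APs. It is *admissible* if it is weak or homogeneous.

The first condition is the weak interference condition of [1], and it also makes $G$ positive definite. A homogeneous network may have $\rho\ge1$. Under transitivity, $G$ is positive definite exactly when $M$ is a P-matrix, which is the uniqueness criterion for the users' equilibrium in [1].

A Wardrop equilibrium (WE) is a flow with $p_i+(G\mathbf x)_i\ge d$ for all $i$, with equality when $x_i>0$. In an admissible network it is the minimizer of the strongly convex function $\frac12\mathbf x^TM\mathbf x-(w\mathbf 1-\mathbf p)^T\mathbf x$ over $\mathbf x\ge0$. Hence it is unique and continuous in $\mathbf p$. Total profit is $\Pi=\mathbf p^T\mathbf x$, and social welfare is $\mathrm{SW}=\Pi+sX^2/2$.

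**Definition 2 (Price Equilibria).** A price vector is

1. a *monopoly equilibrium* (ME) if it maximizes $\Pi$;
2. an *oligopoly equilibrium* (OE) if each $p_i$ maximizes $p_ix_i$, given the other prices;
3. a *local equilibrium* (LE) if all flows are positive and each $p_i$ locally maximizes $p_ix_i$, given the other prices.

### B. The Interference Walk

**Definition 3 (Escape Index).** The escape index of AP $i$ is
$$e_i=\frac1{(G^{-1})_{ii}}=\min\{f^TGf: f_i=1\}\in(0,1].\tag{1}$$
Its average over the APs is $\bar e$.

In a weak network, consider a walk that moves from $k$ to $l$ with probability $a_{kl}$ and stops with probability $1-\rho_k$. Let $T_i\ge0$ be the time of its first visit to $i$, and put
$$h^i_k=\mathbb E_k\big[(-1)^{T_i};\,T_i<\infty\big]\in[-1,1].$$
Then $h^i_i=1$, and conditioning on the first step gives $(Gh^i)_k=0$ for $k\ne i$. Thus $h^i=e_iG^{-1}\delta_i$, which is the minimizer in (1). Evaluating $(Gh^i)_i$ gives
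$$e_i=1-\rho_i+\sum_ka_{ik}(1+h^i_k).\tag{2}$$
Equivalently, for the walk started at $i$,
$$e_i=\Pr(\text{no return})+2\Pr(\text{first return at an odd time}).$$
On a bipartite graph, $e_i$ is exactly the escape probability.

### C. The Interference Margin

Suppose every AP's flow is perturbed by a random amount with mean zero and variance one, with arbitrary correlations. The margin is the least expected increase, per AP, of the congestion cost $\mathbf x^TG\mathbf x$.

**Definition 4 (Margin).**
$$\varepsilon=\min\frac1N\sum_{k,l}G_{kl}\langle\Phi_k,\Phi_l\rangle,$$
where the minimum is over unit vectors $\Phi_1,\dots,\Phi_N\in\mathbb R^N$.

This is the optimization in the max-cut relaxation of [11]. Clearly $\lambda_{\min}(G)\le\varepsilon\le1$.

**Lemma 1 (Properties of the Margin).** *For a weak bipartite network, $\varepsilon=\frac1N\sum_k(1-\rho_k)$. For a homogeneous network, $\varepsilon=\lambda_{\min}(G)$. Every admissible network has a minimizer with*
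$$\varepsilon_k:=\sum_lG_{kl}\langle\Phi_k,\Phi_l\rangle\ge0\quad\text{for all }k.$$

*Proof.* In a weak network, $\varepsilon_k\ge1-\rho_k>0$ for any unit vectors. In the bipartite case, assigning opposite vectors to the two sides gives equality. In a homogeneous network, let $P$ be the orthogonal projection onto the lowest eigenspace of $G$. Its diagonal is constant by transitivity. The unit vectors $\Phi_k=P\delta_k/\sqrt{P_{11}}$ give $\varepsilon_k=(GP)_{kk}/P_{11}=\lambda_{\min}(G)$. ∎

In particular, $\varepsilon=1-a$ for two APs with cross gain $a$.

## III. Oligopoly Analysis

Let $\mathbf v=G^{-1}\mathbf 1$. In every admissible network,
$$\mathbf v\in[0,1]^N,\qquad \mathbf 1^T\mathbf v\asymp N/(1+\rho).\tag{3}$$
In the homogeneous case, $\mathbf v=\mathbf 1/(1+\rho)$. In the weak case, $\mathbf v$ is the fixed point of the contraction $\mathbf y\mapsto\mathbf 1-A\mathbf y$, which preserves $[0,1]^N$. Cauchy–Schwarz then gives $\mathbf 1^T\mathbf v\ge N^2/(\mathbf 1^TG\mathbf 1)\ge N/2$.

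### A. Monopoly Case

At any WE, $\Pi=\mathbf x^T(w\mathbf 1-M\mathbf x)$. The unique maximizer of this expression is
$$\mathbf x^{\rm ME}=\frac w2M^{-1}\mathbf 1=\frac{w\,\mathbf v}{2(1+s\mathbf 1^T\mathbf v)}\ge0 .$$
It is the WE for the uniform price $w/2$, the price found for two APs in [1]. Since $sX^{\rm ME}\le w/2$, (3) gives
$$\mathrm{SW}^{\rm ME}\asymp\Pi^{\rm ME}\asymp Nw^2/m.\tag{4}$$

### B. Oligopoly Case

Put $\sigma_i=1/(M^{-1})_{ii}$ and $\Sigma=\operatorname{diag}(\sigma_i)$. Near a price vector at which all flows are positive, $\mathbf x=M^{-1}(w\mathbf 1-\mathbf p)$. The profit of SP $i$ is then a strictly concave quadratic in $p_i$, with derivative $x_i-p_i/\sigma_i$. This derivative is positive at $p_i=0$. An LE is therefore characterized by
$$\mathbf p=\Sigma\mathbf x,\qquad (M+\Sigma)\mathbf x=w\mathbf 1,\qquad \mathbf x>0,\tag{5}$$
and there is at most one.

**Lemma 2 (Markups).** *In an admissible network, $e_i\le\sigma_i\le e_i(1+e_i)$ for every $s\ge0$. In particular, $\sigma_i\le2$ and $\sigma_i/(1+\sigma_i)\le e_i$.*

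*Proof.* We have $\sigma_i=\min\{f^TMf:f_i=1\}\ge e_i$. Let $h=e_iG^{-1}\delta_i$, choose any $k\ne i$, and set $f=h-e_iv_i\delta_k$. Then $f_i=1$, $\mathbf 1^Tf=0$ and $(Gh)_k=0$. Hence $f^TMf=e_i+e_i^2v_i^2\le e_i(1+e_i)$. ∎

In an irregular network we must still show that no SP's flow is very small. The key fact is that an AP's neighbours cannot, on average, have a much larger escape index than its own.

**Lemma 3 (Neighbouring Escape Indices).** *In a weak network, for every $i$,*
$$1-\rho_i+\sum_ka_{ik}e_k\le3e_i .$$

*Proof.* Write $h=h^i$. By (1), $e_kh_k^2\le h^TGh=e_i$. Since $e_k\le1$ and $|h_k|\le1$,
$$e_k\le e_i+(1-h_k^2)\le e_i+2(1+h_k).$$
Multiply by $a_{ik}$, sum over $k$ and use (2). This gives $\sum_ka_{ik}e_k\le e_i+2\big(e_i-(1-\rho_i)\big)$, which implies the claim. ∎

**Theorem 1 (Prices in Weak Networks).** *A weak network has a unique LE, and every OE equals it. At the LE, $d\asymp w/m$, and for every $i$,*
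$$\frac d{12}\le x_i\le\frac{3d}4,\qquad \frac{d\,e_i}8\le p_i\le d\,e_i .$$

*Proof.* Consider the map and the box
$$F_i(\mathbf y)=\frac{1-(A\mathbf y)_i}{1+\sigma_i},\qquad \mathcal B=\prod_i\Big[\frac1{4(1+\sigma_i)},\ \frac34\Big].$$
Let $\mathbf y\in\mathcal B$. Since $(A\mathbf y)_i\le3/4$, we have $F_i(\mathbf y)\ge1/(4(1+\sigma_i))$. Lemma 2 gives $1/(1+\sigma_k)\ge1-e_k$, so Lemma 3 yields
$$(A\mathbf y)_i\ge\frac14\Big(\rho_i-\sum_ka_{ik}e_k\Big)\ge\frac{1-3e_i}4 .$$
Hence $F_i(\mathbf y)\le\frac34\cdot\frac{1+e_i}{1+\sigma_i}\le\frac34$.

Thus $F$ maps $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $\mathbf y\in\mathcal B$, which satisfies $(G+\Sigma)\mathbf y=\mathbf 1$. Setting $d=w/(1+s\mathbf 1^T\mathbf y)$ and $\mathbf x=d\,\mathbf y$ solves (5).

The flow bounds follow from $\sigma_i\le2$, and they imply $d\asymp w/(1+\tau)\asymp w/m$. Since $\frac14\le(1+\sigma_i)y_i\le1$ and $p_i=d\sigma_iy_i$,
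$$\frac{e_i}8\le\frac{\sigma_i}{4(1+\sigma_i)}\le\frac{p_i}d\le\frac{\sigma_i}{1+\sigma_i}\le e_i .$$

It remains to show that every OE is an LE. Fix any nonnegative prices for the other SPs, and suppose that AP $i$ has no flow at $p_i=0$. Then $d\le\sum_ka_{ik}x_k$. If $\mathbf x=0$, this contradicts $d=w>0$. Otherwise the WE conditions give $0<\max_kx_k\le d$, so $d\le\rho d$, again a contradiction. By continuity, SP $i$ earns a positive profit at a small positive price. At an OE, therefore, all flows are positive. ∎

**Theorem 2 (Equilibrium in Homogeneous Networks).** *In a homogeneous network, all $\sigma_i$ have a common value $\sigma$. The unique LE is*
$$x_i=\frac w{m+\sigma},\qquad p_i=\frac{\sigma w}{m+\sigma},$$
*and it is an OE. If the network is also weak, there is no other OE.*

*Proof.* By transitivity, $B=M^{-1}$ has constant diagonal $1/\sigma$, and $M\mathbf 1=m\mathbf 1$. So the stated values, which we denote by $x$ and $p$, solve (5). Positive definiteness gives $|B_{ki}|\le1/\sigma$.

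Let SP $i$ move to the price $p+t$, where $|t|\le p$. The vector $x\mathbf 1-tB\delta_i$ is nonnegative and satisfies all WE conditions with equality, so it is the new WE. The resulting profit is
$$(p+t)(x-t/\sigma)=px-t^2/\sigma\le px.$$
At $t=p$, AP $i$ has no flow, and the same flow vector remains the WE for all $t>p$. This covers all nonnegative prices. The last assertion follows from Theorem 1. ∎

For $\rho\ge1$, we make no claim about OEs in which some APs are idle.

## IV. Comparison of Monopoly and Oligopoly

We extend the two ratios of [1] by setting
$$\mathrm{PoCS}=\mathrm{SW}^{\rm ME}/\mathrm{SW}^{\rm LE},\qquad \mathrm{PoCP}=\Pi^{\rm ME}/\Pi^{\rm LE}.$$
These are the ratios at every OE of a weak network, and at the OE of Theorem 2. They coincide when $s=0$.

**Theorem 3 (Order of PoCS and PoCP).** *For every admissible network,*
$$\mathrm{PoCS}\asymp\frac m{\bar e+\tau},\qquad \mathrm{PoCP}\asymp\frac m{\bar e}.$$

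*Proof.* Lemma 2 and Theorems 1 and 2 give $x_i\asymp w/m$ and $p_i\asymp e_iw/m$. Hence $\Pi^{\rm LE}\asymp\bar eNw^2/m^2$ and $\mathrm{SW}^{\rm LE}\asymp(\bar e+\tau)Nw^2/m^2$. Now use (4). ∎

The next result shows that $\bar e$ can be small only if the margin is small.

**Theorem 4 (Bound from the Margin).** *Every admissible network has $\bar e\ge\varepsilon/2$. Hence PoCS and PoCP are $O(m/\varepsilon)$.*

*Proof.* In the homogeneous case, $e_i\ge\lambda_{\min}(G)=\varepsilon$.

In the weak case, take the unit vectors $\Phi_k=\sqrt{e_k}\,G^{-1/2}\delta_k$. The number $\langle\Phi_k,\Phi_l\rangle=\sqrt{e_ke_l}\,(G^{-1})_{kl}$ lies between $h^k_l$ and $h^l_k$, both of which are at least $-1$. Therefore
$$1+\langle\Phi_k,\Phi_l\rangle\le(1+h^k_l)+(1+h^l_k).$$
By reciprocity and (2),
$$N\varepsilon\le\sum_k(1-\rho_k)+\sum_{k,l}a_{kl}\big(1+\langle\Phi_k,\Phi_l\rangle\big)\le2\sum_ke_k .\qquad∎$$

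Whether a small margin forces $\bar e$ to be small depends on the geometry.

## V. The Geometry of the Deployment

Define $\mathcal E(f,g)=\sum_{k<l}a_{kl}(f_k-f_l)(g_k-g_l)$. The following lemma is a vector-valued form of the standard ground-state substitution. Its use below resembles spin-wave proofs of the Mermin–Wagner theorem [12]. Working with vectors removes any need for the graph to be bipartite.

**Lemma 4 (Test Functions).** *In an admissible network, let $f^1,\dots,f^N\in\mathbb R^N$ satisfy $f^i_i=1$. Then*
$$\bar e\le\varepsilon\max_k\sum_i(f^i_k)^2+\frac1N\sum_i\mathcal E(f^i,f^i).$$

*Proof.* Take $\Phi$ from Lemma 1 and write $f=f^i$. By (1), $e_ig_i^2\le g^TGg$ for every $g\in\mathbb R^N$. Apply this to each coordinate of $k\mapsto f_k\Phi_k$ and sum:
$$
\begin{aligned}
e_i&\le\sum_{k,l}G_{kl}\langle\Phi_k,\Phi_l\rangle f_kf_l\\
&=\sum_k\varepsilon_kf_k^2-\sum_{k<l}a_{kl}\langle\Phi_k,\Phi_l\rangle(f_k-f_l)^2\\
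&\le\sum_k\varepsilon_kf_k^2+\mathcal E(f,f).
\end{aligned}
$$
Average over $i$, using $\varepsilon_k\ge0$ and $\sum_k\varepsilon_k=N\varepsilon$. ∎

### A. Lines and Planes

Let $\operatorname{dist}$ be the distance in the interference graph. Define
$$V(r)=\max_i\#\{k:\operatorname{dist}(i,k)<r\},\qquad J=\lfloor\log_4(1/\varepsilon)\rfloor,\qquad H=\sum_{j=0}^J\frac{4^j}{V(2^j)}.$$
Since $V(1)=1$, we have $H\ge1$. Sums of this kind appear in the classical volume test for recurrence; see [13].

**Theorem 5 (Bound from Volume Growth).** *Every admissible network has $\bar e\le(4\rho+3)/H$. Consequently, for an absolute constant $c>0$,*
$$\mathrm{PoCP}\ge cH,\qquad \mathrm{PoCS}\ge c\min\{H,1/\tau\}.$$

*Proof.* Put
$$\psi^i_j(k)=\big(1-2^{-j}\operatorname{dist}(i,k)\big)^+,\qquad \omega_j=\frac{4^j}{HV(2^j)},\qquad f^i=\sum_{j=0}^J\omega_j\psi^i_j .$$
The weights $\omega_j$ sum to one, so $f^i_i=1$. The function $\psi^i_j$ is supported on at most $V(2^j)$ APs and changes by at most $2^{-j}$ along an edge. Also, $\psi^i_j(k)=\psi^k_j(i)\le1$. For $j\le l$ it follows that
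$$\mathcal E(\psi^i_j,\psi^i_l)\le\rho V(2^j)2^{-j-l},\qquad \sum_i\psi^i_j(k)\psi^i_l(k)\le V(2^j).$$
Therefore
$$\mathcal E(f^i,f^i)\le\frac{2\rho}H\sum_l\omega_l\sum_{j\le l}2^{j-l}\le\frac{4\rho}H,$$
$$\sum_i(f^i_k)^2\le\frac2H\sum_l\omega_l\sum_{j\le l}4^j\le\frac{3\cdot4^J}H\le\frac3{\varepsilon H}.$$
Lemma 4 gives the bound on $\bar e$. The rest follows from Theorem 3, since $4\rho+3\le4m$. ∎

A planar graph may grow much faster than quadratically, so it needs a separate argument. We use a theorem of Gurel-Gurevich and Nachmias.

**Lemma 5 (Return on Planar Graphs)** [14, Thm. 1.4]. *For each $\Delta$ there is a constant $C_\Delta$ with the following property. On any finite planar graph with degrees at most $\Delta$, and for every $T\ge2$, simple random walk from a uniformly chosen vertex avoids its starting point at times $1,\dots,T$ with probability at most $C_\Delta/\log T$.*

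**Theorem 6 (Planar Interference Graphs).** *If an admissible network has a planar interference graph with degrees at most $\Delta$, then $\bar e\le C'_\Delta/\log(2/\varepsilon)$, where $C'_\Delta$ depends only on $\Delta$.*

*Proof.* Since $\bar e\le1$, we may assume $\varepsilon\le1/8$. Set $T=\lfloor\varepsilon^{-1/3}\rfloor\ge2$ and $\beta=1-\varepsilon^{2/3}\ge3/4$.

Let $Q$ be the transition matrix of simple random walk on the unweighted graph, staying put at isolated vertices. Let $S_i$ and $S_i^+$ be its hitting and return times, and put $f^i_k=\mathbb E_k[\beta^{S_i}]$, with $\beta^\infty=0$. The walk occupies one vertex at each time, so
$$\sum_i(f^i_k)^2\le\sum_if^i_k\le\sum_{t\ge0}\beta^t=\varepsilon^{-2/3}.$$

The function $f=f^i$ satisfies $f=\beta Qf$ away from $i$. All gains are less than one because $G$ is positive definite. Hence
$$
\begin{aligned}
\beta\,\mathcal E(f,f)&\le\sum_k\deg(k)f_k\,(f-\beta Qf)_k\\
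&=\deg(i)\big(1-\mathbb E_i[\beta^{S_i^+}]\big)\\
&\le\Delta\big(\Pr\nolimits_i(S_i^+>T)+T(1-\beta)\big).
\end{aligned}
$$
Lemma 4, together with Lemma 5 applied to each component, gives
$$\bar e\le\varepsilon^{1/3}+2\Delta\big(C_\Delta/\log T+\varepsilon^{1/3}\big),$$
which implies the claim. ∎

**Corollary 1 (One and Two Dimensions).** *Consider an admissible network.*

1. *If $V(r)\le Cr$ for all $r\ge1$, then $\mathrm{PoCP}\ge c\,\varepsilon^{-1/2}$.*
2. *If $V(r)\le Cr^2$ for all $r\ge1$, or if the graph is planar with degrees at most $C$, then $\mathrm{PoCP}\ge c\log(2/\varepsilon)$.*

*Here $c>0$ depends only on $C$. Along any sequence of such networks with $C$ fixed, $\mathrm{PoCS}\to\infty$ if and only if $\varepsilon\to0$ and $\tau\to0$.*

*Proof.* The growth conditions give $H\ge2^J/C$ and $H\ge(J+1)/C$, respectively. The bounds now follow from Theorems 3, 5 and 6. In each case the degrees are bounded, and hence so is $\rho$. Theorems 4–6 show that $\bar e\to0$ exactly when $\varepsilon\to0$, and Theorem 3 gives the last assertion. ∎

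The growth conditions require no regular layout. Suppose the APs lie in $\mathbb R^D$ at mutual distances at least one, and gains vanish beyond a range $R\ge1$. Packing balls of radius $1/2$ then gives $V(r)\le(3Rr)^D$.

### B. Tightness and Three Dimensions

**Theorem 7 (Tightness of the Growth Bound).** *Let a homogeneous network be bipartite, with all nonzero gains at least $\gamma\in(0,1]$. Then*
$$\frac\gamma{34H}\le\bar e\le\frac7H .$$
*Thus $\mathrm{PoCP}\asymp(1+\tau)H$, with constants depending only on $\gamma$.*

*Proof.* Changing signs on one side of the bipartition turns $G$ into $(1-\rho)I+L$, where $L=\rho I-A$ is the graph Laplacian. Hence $\varepsilon=1-\rho$ and $\rho<1$. The upper bound follows from Theorem 5.

For the lower bound we use the spectral embedding argument of Lyons and Oveis Gharan [15, Thm. 1.7]. Let $\mu(\lambda)>0$ be the fraction of eigenvalues of $L$ in $[0,\lambda]$, and let $P$ be the corresponding projection. Transitivity gives $P_{ii}=\mu(\lambda)$, so
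$$\sum_ka_{ik}\|P\delta_i-P\delta_k\|^2=2(LP)_{ii}\le2\lambda\mu(\lambda).$$
Take $\lambda=\gamma/(2r^2)$. Adjacent APs then satisfy $\|P\delta_i-P\delta_k\|\le\sqrt{\mu(\lambda)}/r$. If $\operatorname{dist}(i,k)<r$, the triangle inequality gives $\|P\delta_i-P\delta_k\|^2\le\mu(\lambda)$, that is, $P_{ik}\ge\mu(\lambda)/2$. Since $\sum_kP_{ik}^2=\mu(\lambda)$, we obtain $\mu(\lambda)\le4/V(r)$.

By transitivity, $1/\bar e$ is the average of $1/(\varepsilon+\lambda)$ over the eigenvalues of $L$. Split these at the points $\lambda_j=\gamma/(2\cdot4^j)$, and use $1/\varepsilon<4^{J+1}$:
$$\frac1{\bar e}\le\frac1{\lambda_0}+\sum_{j<J}\frac{\mu(\lambda_j)}{\lambda_{j+1}}+\frac{\mu(\lambda_J)}\varepsilon\le\frac2\gamma+\frac{32H}\gamma\le\frac{34H}\gamma .\qquad∎$$

Now place $N=n^D$ APs on the wrap-around grid $\mathbb Z_n^D$, with $n\ge4$ even. We consider two gain laws, each with a strength $\theta>0$.

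- *Nearest neighbour:* $a_{ij}=\theta$ for adjacent grid points, and $a_{ij}=0$ otherwise.
- *Path loss:* for $i\ne j$ and a fixed exponent $\alpha>D$,
$$a_{ij}=\theta\sum_{z\in\mathbb Z^D,\ z\equiv i-j\ (\mathrm{mod}\ n)}|z|^{-\alpha},$$
where $|z|$ is Euclidean length.

Under the second law, every pair of APs interferes.

**Theorem 8 (Dependence on Dimension).** *Under either law, let $D\in\{1,2,3\}$ and suppose $0<\lambda_{\min}(G)\le1/2$. Then*
$$\frac1{\bar e}\asymp\varphi_D(\varepsilon)+\frac1{N\varepsilon},\qquad 
\varphi_D(\varepsilon)=\begin{cases}\varepsilon^{-1/2},&D=1,\\ \log(1/\varepsilon),&D=2,\\ 1,&D=3.\end{cases}$$
*In particular, if $N\ge1/\varepsilon$, then*
$$\mathrm{PoCP}\asymp(1+\tau)\varphi_D(\varepsilon),\qquad \mathrm{PoCS}\asymp\frac{1+\tau}{\tau+1/\varphi_D(\varepsilon)}.$$
*The constants depend only on $D$ and, for path loss, on $\alpha$.*

*Proof.* The nearest-neighbour network is bipartite and homogeneous. It has $\theta=(1-\varepsilon)/(2D)\ge1/12$ and $V(r)\asymp\min\{r,n\}^D$. Hence
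$$H\asymp\sum_{j\le J}4^j\big(2^{-jD}+1/N\big)\asymp\varphi_D(\varepsilon)+\frac1{N\varepsilon},$$
and Theorem 7 applies. The eigenvalues of $G$ in this case are
$$\varepsilon+\frac{1-\varepsilon}D\,b(\xi),\qquad b(\xi)=\sum_{c=1}^D(1+\cos\xi_c),\qquad \xi\in\tfrac{2\pi}n\mathbb Z_n^D .$$
In any homogeneous network, $1/\bar e$ is the mean reciprocal eigenvalue of $G$. It therefore suffices to show that the path-loss eigenvalues are also $\asymp\varepsilon+b(\xi)$, and that $\rho$ is bounded.

Let $\hat a(\xi)=\sum_{z\ne0}|z|^{-\alpha}\cos(z\cdot\xi)$ and $\boldsymbol\pi=(\pi,\dots,\pi)$. We claim that there are constants $c_1,c_2>0$ with
$$c_1b(\xi)\le\hat a(\xi)-\hat a(\boldsymbol\pi)\le c_2b(\xi)\qquad\text{on }[0,2\pi]^D.\tag{6}$$
Put $\vartheta_t(y)=\sum_{z\in\mathbb Z}\exp(-tz^2)\cos(zy)$. The Gamma integral for $|z|^{-\alpha}$ and absolute convergence give
$$\hat a(\xi)-\hat a(\boldsymbol\pi)=\frac1{\Gamma(\alpha/2)}\int_0^\infty t^{\alpha/2-1}\Big[\prod_c\vartheta_t(\xi_c)-\vartheta_t(\pi)^D\Big]dt .$$

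With $q=\exp(-t)$, Jacobi's triple product formula reads
$$\vartheta_t(y)=\prod_{j\ge1}(1-q^{2j})(1+2q^{2j-1}\cos y+q^{4j-2}).$$
Every factor is positive and is smallest at $y=\pi$. Keeping only $j=1$ in the ratio gives $\vartheta_t(y)/\vartheta_t(\pi)\ge1+2q(1+\cos y)$. The bracket is therefore at least $2q\,\vartheta_t(\pi)^Db(\xi)$, which proves the lower bound in (6).

For the upper bound, Poisson summation gives
$$\vartheta_t(y)=\sqrt{\pi/t}\,\sum_{j\in\mathbb Z}\exp\!\big(-(y-2\pi j)^2/(4t)\big).$$
So on $[\pi/2,3\pi/2]$, the function $\vartheta_t$ and its first two derivatives are bounded uniformly for $0<t\le1$. For $t\ge1$, the defining series shows that $\vartheta_t$ is bounded and these derivatives are $O(q)$. Also $\vartheta_t'(\pi)=0$. By Taylor's theorem, the bracket is $O(q|\xi-\boldsymbol\pi|^2)=O(q\,b(\xi))$ on the cube $[\pi/2,3\pi/2]^D$, uniformly in $t$. Integrating proves the upper bound there. Outside that cube, $b\ge1$ and $\hat a$ is bounded. This proves (6).

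The eigenvalues of $G$ equal $\theta\hat a(\xi)$ plus a constant independent of $\xi$. Since $n$ is even, $\boldsymbol\pi$ is one of the frequencies, and by (6) it gives the least eigenvalue. The eigenvalues are thus $\varepsilon+\theta(\hat a(\xi)-\hat a(\boldsymbol\pi))$. Finally,
$$\theta\le\max_{i,j}a_{ij}\le-\lambda_{\min}(A)=1-\varepsilon\le\rho\le\theta\hat a(0).$$
Hence $1/(2\hat a(0))\le\theta\le1$ and $\rho\le\hat a(0)$, as required. The estimates for PoCP and PoCS follow from Theorem 3. ∎

**Remark 1.** Theorem 7 fails without bipartiteness. Let $G_1$ belong to a cubic nearest-neighbour grid with $\theta=1/12$, and take $G=G_1\otimes\left(\begin{smallmatrix}1&a\\a&1\end{smallmatrix}\right)$ with $a\to1$. Then $\varepsilon=(1-a)/2$ and $\bar e\le1-a^2\le4\varepsilon$, although $H$ stays bounded when $N\ge1/\varepsilon$. Three dimensions allow prices to stay positive but do not guarantee it.

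**Remark 2.** On a nearest-neighbour grid with $s=0$, the price sensitivity matrix $G^{-1}$ has diagonal entries $1/\bar e$ and absolute row sums $1/\varepsilon$. It is strictly diagonally dominant only if $\bar e<2\varepsilon$. By Theorem 8 this fails when $\varepsilon$ is small and $N\varepsilon$ is large, so the guarantees of [5], [6] do not apply there.

## VI. Numerical Illustrations

Take $s=0$. For a homogeneous network, Section III gives the exact value
$$\mathrm{PoCS}=\mathrm{PoCP}=\frac{(1+\rho+\bar e)^2}{4(1+\rho)\bar e}.$$
We compare two APs with nearest-neighbour grids in the limit $n\to\infty$. Every AP receives the same total interference $\rho=1-\varepsilon$, so monopoly profit per AP is the same in all cases.

The classical lattice Green functions give $\bar e$. For two APs, the line and the square grid, it is respectively the harmonic, geometric and arithmetic–geometric mean (AGM) of $1+\rho$ and $1-\rho$. For the cubic grid it decreases, as $\rho\to1$, to the escape probability $0.6594\ldots$ of simple random walk on $\mathbb Z^3$ [16]. The last three columns show the common value of PoCS and PoCP.

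| Deployment | $\bar e$ | $\rho=0.9$ | $\rho=0.99$ | $\rho=0.9999$ |
|---|---|---|---|---|
| Two APs | $1-\rho^2$ | 3.03 | 25.5 | 2500.5 |
| Line | $\sqrt{1-\rho^2}$ | 1.65 | 4.04 | 35.9 |
| Square grid | $\mathrm{AGM}(1+\rho,1-\rho)$ | 1.28 | 1.62 | 2.33 |
| Cubic grid | $>0.659$ | $<1.35$ | $<1.35$ | $<1.35$ |

The first row agrees with the formulas of [1]. On the square grid no cross gain exceeds $1/4$, yet prices tend to zero, although slowly. On the cubic grid the competing SPs keep more than 74% of the monopoly profit for every $\rho<1$.

## VII. Conclusion

With linear demand and weak reciprocal interference, an SP's pricing power at the local equilibrium is measured by the escape index of a random walk started at its AP. The divergence that Zhang and Zhang found for two APs extends to all admissible networks of at most quadratic growth, and to those with planar interference graphs of bounded degree. On large cubic grids, with demand proportional to the number of APs, it disappears. Deployments with the same interference at every AP can therefore differ without bound in the cost of competition.
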